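\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\II}[1]{\mathbf{1}_{\{#1\}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title[The continuation region in change diagnosis]{The topology of the
continuation region in Bayesian sequential change diagnosis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In Bayesian sequential change diagnosis, it is optimal to stop when the
posterior distribution enters a union of convex sets. The complement, the
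continuation region, is known from an example to be possibly disconnected. We
ask how many components and which shapes it can have. With $M$ post-change
alternatives and $K$ terminal decisions, the largest number of components is
shown to be exactly
$\binom{K+\lceil M/2\rceil}{K}+\binom{K+\lfloor M/2\rfloor}{K}-M-1$.
When the decisions name the alternatives and a correct diagnosis is free, the
maximum has order $(27/4)^{M/2}/\sqrt M$, and every finite simplicial complex,
with one isolated point added, occurs as the homotopy type. If in addition the
cost of a wrong diagnosis depends only on the true alternative, the maximum is
exactly $3\cdot2^{M-1}-M-1$. Exact maxima are also found for sequential
multi-hypothesis testing, where exponentially many components occur even for
orthogonal signals in Gaussian noise.
\end{abstract}

\maketitle

\section{Introduction}

In sequential change diagnosis, the law of an observed sequence switches at a
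hidden time to one of $M$ known alternatives. The observer must choose when to
raise an alarm and what to decide at the alarm. Dayanik, Goulding, and Poor
\cite{DGP} solved the Bayesian version of this problem. The posterior
distribution moves in an $M$-dimensional simplex, and it is optimal to stop when
it enters a union of convex sets, one for each terminal decision. Until then it
stays in the \emph{continuation region}. In one of their numerical examples with
$M=2$, this region is disconnected \cite[Figure 4(b)]{DGP}.

How many components can the continuation region have, and which shapes can it
take? For an operator who monitors a machine, each component is a separate range
of beliefs in which it pays to wait. An implementation of the optimal strategy
for arbitrary priors has to find all of them.

Convexity of the stopping sets goes back to Arrow, Blackwell, and Girshick
\cite{ABG} and Wald and Wolfowitz \cite{WW}. Later structural work includes that
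of Caffarelli and Friedman \cite{CF} and Ekstr\"om and Wang \cite{EW} on
diffusion models, and of Ludkovski and Sezer \cite{LS} on Poisson observations
with a general finite set of decisions. Krishnamurthy \cite{Kr} gives
conditions, for detection with a phase-type change time, under which the
stopping and continuation regions are both connected. Much of the later theory
of change diagnosis is asymptotic; see \cite{DPY,Ta}. We know of no earlier
bound on the number of components in this problem, and of no family of examples
in which that number grows exponentially.

Our arguments borrow from three sources. The idea of looking for the largest
gain at the vertices of a polyhedral partition of the beliefs underlies Cheng's
linear support algorithm \cite{Ch}; De Lara and Gossner \cite{DG} show in a
similar spirit that a little information is most valuable at beliefs where
decisions are tied. Keiding \cite{Ke} and von Stengel \cite{vS} used the upper
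bound theorem and cyclic polytopes to count equilibria of bimatrix games.
Finally, radial retractions and liftings with rapidly increasing slopes are
standard devices in polyhedral geometry; for the latter see \cite{DRS}. The main
new step is to design a single observation model in which waiting pays at every
eligible vertex of the partition, although any two such vertices are separated
by the stopping region.

Section \ref{sec:problem} states the problem. In Section \ref{sec:complex} we
show that the continuation region retracts onto a subcomplex of a finite complex
determined by the terminal losses alone. This bounds the number of components,
whatever the laws of the observations.

In Section \ref{sec:solution} we show that the bound is attained for every
number of alternatives and of decisions. For the losses considered in
\cite{DGP}, which form a subclass, we determine the maximum up to a bounded
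factor and realize arbitrary homotopy types, apart from one contractible
component. The exact maximum over that subclass remains open for $M\ge3$.

Section \ref{sec:special} gives exact maxima for multi-hypothesis testing and
for a class of losses that contains all the numerical examples of \cite{DGP}. It
also treats Gaussian observations. Section \ref{sec:computer} draws some
consequences for computation. Most proofs are in the Appendix.

\section{Problem statement}\label{sec:problem}

Let $f_0,\ldots,f_M$ be probability densities with respect to a measure $m$ on a
space $E$. Given a change time $\theta\in\{0,1,\ldots\}$ and a change type
$\mu\in\{1,\ldots,M\}$, the observations $X_1,X_2,\ldots$ are independent, and
$X_n$ has density $f_0$ if $n<\theta$ and $f_\mu$ otherwise. Let
$S^M\subset\R^{M+1}$ be the probability simplex, with corners $e_0,\ldots,e_M$.
For $\pi\in S^M$, the prior is
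\[
\P_\pi\{\theta=0,\mu=i\}=\pi_i,\qquad
\P_\pi\{\theta=n,\mu=i\}=\pi_0(1-p)^{n-1}p\,\nu_i,\quad n\ge1,
\]
where $0<p<1$ and $\nu$ is a positive probability vector.

A strategy consists of a stopping time $\tau$ and a decision
$d\in\{1,\ldots,K\}$ based on the observations up to $\tau$. Given a delay cost
$c>0$ and losses $a_{ij}\ge0$, the minimum Bayes risk is
\[
V(\pi)\triangleq\inf_{(\tau,d)}\E_\pi\bigl[c(\tau-\theta)^+
+a_{0d}\II{\tau<\theta}+a_{\mu d}\II{\theta\le\tau<\infty}\bigr].
\]
The $a_{0j}$ are the \emph{false-alarm costs}, and the $a_{ij}$ with $i\ge1$ are
the \emph{isolation costs}. We call the losses \emph{diagnostic} if $K=M$ and
$a_{ii}=0$ for $1\le i\le M$. This is the case treated in \cite{DGP}. General
losses arise when, for example, the decisions are repairs and one repair suits
several faults.

Extend every function on $S^M$ to $\R_+^{M+1}$ by positive homogeneity, and put
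\begin{gather*}
h_j(\pi)\triangleq\sum_{i=0}^M a_{ij}\pi_i,\qquad
h\triangleq\min_j h_j,\qquad
\kappa(\pi)\triangleq c\sum_{i=1}^M\pi_i,\\
D(\pi,\xi)\triangleq\Bigl((1-p)\pi_0f_0(\xi),\
\bigl((\pi_i+p\nu_i\pi_0)f_i(\xi)\bigr)_{i=1}^M\Bigr),\qquad
\T u(\pi)\triangleq\int_E u(D(\pi,\xi))\,m(d\xi).
\end{gather*}
Let $V^0=h$ and $V^{n+1}=\min\{h,\kappa+\T V^n\}$. By
\cite[Sections 3 and 4]{DGP}, the functions $V^n$, $V$, and $\T V$ are concave
and continuous, and on $S^M$
\begin{equation}\label{eq:DP}
V=\min\{h,\kappa+\T V\},\qquad
0\le V^n-V\le\frac1n\Bigl(\frac{\|h\|_\infty^2}{c}+\frac{\|h\|_\infty}{p}\Bigr).
\end{equation}
Moreover, it is optimal to stop when the posterior first enters
$\Gamma\triangleq\{V=h\}\subset S^M$. The proofs of these facts use nothing
about the losses except that $h$ is a minimum of finitely many nonnegative
linear forms. They also allow some $\nu_i$ to vanish.

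Our object is the continuation region
\[
C\triangleq S^M\setminus\Gamma=\{\pi\in S^M: G(\pi)>0\},\qquad
G\triangleq h-\kappa-\T V.
\]
We call $G$ the \emph{gain}. By the error bound in \eqref{eq:DP}, it is jointly
continuous in $\pi$ and $c$. If $E$ is finite, it is jointly continuous in $\pi$
and all the parameters. Since $\T V(e_i)=V(e_i)$ for $i\ge1$, and
$\T V\le\T h_j$, we have
\begin{equation}\label{eq:corners}
e_1,\ldots,e_M\in\Gamma,\qquad
G(e_0)\ge p\Bigl(a_{0j}-\sum_{i=1}^M\nu_ia_{ij}\Bigr)
\quad\text{if }a_{0j}=\min_k a_{0k}.
\end{equation}
Say that \emph{false alarms dominate} if every false-alarm cost exceeds every
isolation cost. In that case $e_0\in C$.

\section{Reduction to a finite complex}\label{sec:complex}

The polytopes $H_j\triangleq\{\pi\in S^M:h_j(\pi)=h(\pi)\}$ and their faces form
a polytopal complex $\Dc$, which we call the \emph{decision complex}. It depends
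only on the losses. The faces of $\Dc$ that lie entirely in $C$ form a
subcomplex $\Cc$, the \emph{continuation complex}. We write $|\Lc|$ for the
union of the faces of a complex $\Lc$.

\begin{lemma}\label{L:retract}
Let $\mathcal P$ be a finite polytopal complex, and let $A$ be a closed set whose
intersection with each face is convex. The union of the faces that miss $A$ is a
strong deformation retract of $|\mathcal P|\setminus A$.
\end{lemma}

On each face of $\Dc$ the function $h-V$ is convex and nonnegative, so its zero
set is convex. Taking $A=\Gamma$ gives the following.

\begin{theorem}\label{T:retract}
The set $|\Cc|$ is a strong deformation retract of $C$. In particular, every
component of $C$ contains a vertex of $\Dc$ other than $e_1,\ldots,e_M$.
\end{theorem}

The next result shows that fragmentation cannot be seen in the usual asymptotic
regime.

\begin{corollary}\label{C:small}
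Suppose that the losses are diagnostic, $h\not\equiv0$, and the post-change laws
are distinct. Then $C$ is contractible for all sufficiently small $c$.
\end{corollary}

To count vertices, define for $d\ge0$ and $k\ge1$
\[
\varphi(d,k)\triangleq\binom{k+\lfloor d/2\rfloor}{k}
+\binom{k+\lfloor (d-1)/2\rfloor}{k}.
\]
We need two classical facts; see \cite[Chapters 0 and 8]{Zi}. The first is
McMullen's upper bound theorem \cite{Mc}, in dual form. The second is Gale's
count \cite{Ga} of the facets of a cyclic polytope.
\begin{itemize}
\item[(P1)] A $d$-dimensional polytope with at most $d+k$ facets has at most
$\varphi(d,k)$ vertices.
\item[(P2)] Given $d+k$ distinct real nodes, there are, up to positive
multiples, exactly $\varphi(d,k)$ polynomials of degree $d$ that are nonnegative
at all the nodes and vanish at $d$ of them.
\end{itemize}
Consider the pointed cone
\begin{equation}\label{eq:cone}
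Q\triangleq\{(\pi,t)\in\R_+^{M+1}\times\R:\ t\le h_j(\pi),\ 1\le j\le K\}.
\end{equation}
Its extreme rays are spanned by $(0,-1)$ and by the points $(v,h(v))$, where $v$
is a vertex of $\Dc$. A bounded cross-section of $Q$ has dimension $M+1$ and at
most $M+1+K$ facets. By (P1), $\Dc$ has at most $\varphi(M+1,K)-1$ vertices, and
Theorem \ref{T:retract} yields the following bound.

\begin{proposition}\label{P:upper}
The number of components of $C$ is at most
\[
U(M,K)\triangleq\varphi(M+1,K)-M-1
=\binom{K+\lceil M/2\rceil}{K}+\binom{K+\lfloor M/2\rfloor}{K}-M-1.
\]
\end{proposition}

\section{Solution via synthesis of the gain}\label{sec:solution}

For equality in Proposition \ref{P:upper}, the complex $\Dc$ must have as many
vertices as possible, all of them except $e_1,\ldots,e_M$ must lie in $C$, and
every edge must meet $\Gamma$. The difficulty is that the same densities and the
same delay cost apply at every vertex. We overcome it by exhibiting a large
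class of functions that are nearly gains.

\subsection{A class of attainable gains}

For a nonempty set $I\subseteq\{1,\ldots,M\}$, let $\Lambda_I$ be the set of
linear forms in $x=(x_0,\ldots,x_M)$ whose coefficients are negative on $I$ and
positive off $I$. Write $\lambda^-=\max\{-\lambda,0\}$.

We shall use coordinates $x_i$ that are positive multiples of the $\pi_i$. Such
a rescaling induces a projective homeomorphism of $S^M$ that fixes the corners.
Since $h$ and $G$ are homogeneous, we may study $C$, $\Dc$, and $\Cc$ on the
simplex $\{x\in S^M\}$.

\begin{lemma}\label{L:synthesis}
Fix $p,\nu,c$, an integer $K\ge2$, a number $\eta>0$, and forms
$\beta,\lambda_1,\ldots,\lambda_L\in\Lambda_I$. Put
$z(x)=\sum_{i\in I}|\beta_i|x_i$. Let $g_1=0,g_2,\ldots,g_{K-1}$ be linear forms
with nonnegative coefficients off $I$. For every small $\eps>0$ there is a
problem with finite $E$, in which false alarms dominate, such that in suitably
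rescaled coordinates
\begin{equation}\label{eq:losses}
h_j=\frac z\eps+\eps x_0+g_j\quad(j<K),\qquad
h_K=\frac z\eps+\eps x_0+\frac\beta\eps,
\end{equation}
and, uniformly in $x\in S^M$ as $\eps\downarrow0$,
\begin{equation}\label{eq:gain}
G=\min\Bigl\{g_1,\ldots,g_{K-1},\frac\beta\eps\Bigr\}
+\sum_{k=1}^L\lambda_k^--\eta z+O(\eps).
\end{equation}
\end{lemma}

In this model, most observations reveal the hidden state, and on $H_1$ their
value cancels the delay cost to leading order. Each term $\lambda_k^-$ comes
from one rare observation.

\subsection{The largest number of components}

\begin{theorem}\label{T:exact}
For all $M,K\ge1$, the largest possible number of components of $C$ is $U(M,K)$.
For any given $p$, $\nu$, and $c$, it is attained by a problem with finite $E$
in which false alarms dominate, and by all sufficiently small perturbations of
that problem.
\end{theorem}

In particular, the densities can be taken positive and distinct. For
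$M=K=1,\ldots,6$, the maxima are $1,3,10,25,71,161$.

\subsection{Diagnostic losses and arbitrary shapes}

The losses constructed for Theorem \ref{T:exact} need not be diagnostic. For
diagnostic losses we prove a converse of Theorem \ref{T:retract}, which realizes
a prescribed subcomplex at the price of one more alternative.

\begin{theorem}\label{T:universal}
Let $b=(b_{ij})$ be diagnostic losses for $n\ge1$ alternatives, with $b_{ij}>0$
whenever $i\ne j$. Let $\Lc$ be any subcomplex of their decision complex that
contains none of $e_2,\ldots,e_n$. For $M=n+1$ and any given $p,\nu,c$, there is
a problem with diagnostic losses and finite $E$, in which false alarms dominate,
whose continuation complex is isomorphic to the disjoint union of $\Lc$ and a
point.
\end{theorem}

The additional point is $e_0$. Let $N(M)$ be the largest number of components of
$C$ among all problems with $M$ alternatives and diagnostic losses.

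\begin{corollary}\label{C:sandwich}
For every $M\ge2$,
\[
U(M-1,M-1)+2\ \le\ N(M)\ \le\ U(M,M).
\]
Hence $N(2)=3$, and $N(M)$ lies between two positive constant multiples of
$(27/4)^{M/2}/\sqrt M$.
\end{corollary}

\begin{corollary}\label{C:shapes}
Let $\Delta$ be a simplicial complex on $M\ge3$ vertices. There is a problem with
$M$ alternatives and diagnostic losses whose continuation region is homotopy
equivalent to the disjoint union of $\Delta$ and a point.
\end{corollary}

For example, $2709\le N(10)\le5995$. With six alternatives, a component can have
the homotopy type of the real projective plane.

\section{Special cases and examples}\label{sec:special}

The constructions of Section \ref{sec:solution} use losses of very different
sizes. After specializing them to hypothesis testing, we show that exponentially
many components also occur with zero--one isolation costs.

\subsection{Sequential multi-hypothesis testing}

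On the face $\pi_0=0$ the change has already happened. There we recover the
sequential decision problem of \cite{ABG,WW}, with $M$ simple hypotheses, $K$
decisions, and cost $c$ per observation. Its continuation region is
$C_0\triangleq C\cap\{\pi_0=0\}$.

\begin{corollary}\label{C:testing}
For $M,K\ge2$, the largest possible number of components of $C_0$ is
$\varphi(M,K)-M-1$.
\end{corollary}

This equals $K-1$ for two hypotheses, $2K-2$ for three, and $(K-1)(K+6)/2$ for
four.

\subsection{Isolation costs that depend only on the true alternative}

Consider diagnostic losses with arbitrary false-alarm costs and with
\begin{equation}\label{eq:rows}
a_{ij}=a_i>0\qquad\text{for all }i\ge1,\ j\ne i.
\end{equation}
All the numerical examples in \cite{DGP} are of this form.

\begin{theorem}\label{T:rows}
Let $M\ge2$. Under \eqref{eq:rows}, the largest possible numbers of components
of $C$ and $C_0$ are
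\[
3\cdot2^{M-1}-M-1\qquad\text{and}\qquad 2^M-M-1,
\]
respectively. Both are attained with $a_1=\cdots=a_M=1$ and $|E|=2M$.
\end{theorem}

In particular, $8\le N(3)\le10$. For $M=2$, the proof gives three components
with
\begin{gather*}
f_0=\tfrac1{12}(1,7,2,2),\qquad f_1=\tfrac18(3,1,2,2),\qquad
f_2=\tfrac18(2,2,3,1),\\
p=\tfrac14,\qquad a_{12}=a_{21}=1,\qquad a_{02}=\tfrac12,\qquad a_{01}=2\nu_2,
\end{gather*}
where $c$ is taken slightly below $1/8$ and then $\nu_2$ sufficiently small.
False alarms do not dominate in this example.

\subsection{Orthogonal signals in Gaussian noise}

Suppose that one of $M$ independent channels carries a signal of strength
$\alpha$. Thus $f_i$ is the normal density on $\R^M$ with identity covariance,
mean $\alpha$ in coordinate $i$, and mean zero in the other coordinates. Let
$a_{ij}=\II{i\ne j}$ for $1\le i,j\le M$.

\begin{proposition}\label{P:gauss}
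For every $k\ge3$ there are $\alpha,c^*>0$ with the following property. For each
$M>k$, the region $C_0$ is empty at $c=c^*$, and it has exactly
$\binom{M+1}{k+1}$ components for all $c<c^*$ sufficiently close to $c^*$.
\end{proposition}

Taking $k=\lfloor M/2\rfloor$ gives of order $2^M/\sqrt M$ components.

\section{On computing the continuation region}\label{sec:computer}

Value iteration on a grid, as in \cite{DGP}, can overlook small components. By
Theorem \ref{T:retract}, a grid that contains the vertices of $\Dc$ meets every
component, and these vertices are known from the losses alone. Two vertices lie
in the same component exactly when they are joined by a path of edges on which
$G>0$. Since $G$ is convex on each edge, this can be examined by one-dimensional
convex minimizations.

Truncation does not affect the topology once the horizon is long enough. The
open sets $\{V^n<h\}$ increase to $C$, so they contain the compact set $|\Cc|$
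for all large $n$. For such $n$, Lemma \ref{L:retract} retracts $\{V^n<h\}$ onto
$|\Cc|$, because $V^n$ is concave. Thus exact value iteration reaches the
homotopy type of $C$ after finitely many steps.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{L:retract}}

If $A$ misses $|\mathcal P|$, there is nothing to prove. Otherwise take
$a\in A\cap|\mathcal P|$, and let $\mathcal P'$ be the subcomplex of faces that
do not contain $a$. Write a face $F\ni a$, within its affine hull, as the
solution set of finitely many affine inequalities $\ell_k\ge0$. For
$x\in F\setminus A$, the last point in $F$ of the ray from $a$ through $x$ is
\[
r(x)=a+\frac{x-a}{\gamma(x)},\qquad
\gamma(x)=\max_{k:\,\ell_k(a)>0}\Bigl(1-\frac{\ell_k(x)}{\ell_k(a)}\Bigr)\in(0,1].
\]
This map is continuous, takes values in $|\mathcal P'|$, and fixes the points
that lie in $|\mathcal P'|$. It does not depend on $F$: if two faces contain $a$
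and $x$, then so does their common face, and they meet the line through $a$ and
$x$ in the same segment. Extend $r$ by the identity on $|\mathcal P'|\setminus A$.

The segment $[x,r(x)]$ misses $A$, since otherwise $x$ would lie between two
points of the convex set $A\cap F$. The straight-line homotopy is therefore a
strong deformation retraction of $|\mathcal P|\setminus A$ onto
$|\mathcal P'|\setminus A$. We have removed at least one face, and only faces
that meet $A$. Finitely many repetitions complete the proof. \qed

\subsection{Proof of Corollary \ref{C:small}}

Since the post-change laws are distinct, some test based on $n$ post-change
observations has maximal error probability $\delta_n\to0$. Stop at time $2n$ and
apply this test to the last $n$ observations. This gives
\[
\sup_{S^M}V\le 2nc+\bigl((1-p)^n+\delta_n\bigr)\max_{i,j}a_{ij},
\]
so $V\to0$ uniformly as $c\downarrow0$. Also $\{h=0\}\subseteq\Gamma$. Hence,
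for small $c$, the complex $\Cc$ consists exactly of the faces that miss
$\{h=0\}$. By Lemma \ref{L:retract}, $|\Cc|$ is a deformation retract both of
$C$ and of the nonempty convex set $\{h>0\}$. \qed

\subsection{Proof of Lemma \ref{L:synthesis}}

Let $\lambda_{ki}$ be the coefficients of $\lambda_k$. Put $y=z+\beta$ and
$z_k(x)=\sum_{i\in I}|\lambda_{ki}|x_i$. Rescale by $x_i=c\pi_i/\gamma_i$, where
\[
\gamma_0=\eps^4,\qquad
\gamma_i=\eps\quad(i\notin I,\ i\ge1),\qquad
\gamma_i=(\eps^{-1}+\eta)|\beta_i|-\sum_k|\lambda_{ki}|\quad(i\in I).
\]
These numbers are positive for small $\eps$. On bounded sets of $x$,
\begin{equation}\label{eq:kappa}
\kappa=\sum_{i\ge1}\gamma_ix_i=(\eps^{-1}+\eta)z-\sum_kz_k+O(\eps).
\end{equation}

Define the losses by \eqref{eq:losses}. Thus $a_{ij}$ is $c/\gamma_i$ times the
coefficient of $x_i$ in $h_j$, and this coefficient is nonnegative for small
$\eps$. We have $a_{0j}\ge c\eps^{-3}$, while $a_{ij}=O(\eps^{-2})$ for $i\ge1$.
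So false alarms dominate.

Let $E=\{1,\ldots,L\}\cup\{*_0,\ldots,*_M\}$, and set
\[
f_0(k)=\frac{\eps\lambda_{k0}}{(1-p)\beta_0},\qquad
f_i(k)=\frac{\eps\lambda_{ki}}{\beta_i}\quad(i\ge1),\qquad 1\le k\le L.
\]
These numbers are positive because $\lambda_k$ and $\beta$ have the same signs.
Put the remaining mass of $f_i$ on $*_i$. In the rescaled coordinates, the
update is
\[
D_0(x,\xi)=(1-p)x_0f_0(\xi),\qquad
D_i(x,\xi)=\Bigl(x_i+p\nu_i\frac{\gamma_0}{\gamma_i}x_0\Bigr)f_i(\xi).
\]
Let $x\in S^M$. Since $\gamma_0/\gamma_i=O(\eps^3)$ for $i\ge1$, we have
\[
D(x,k)=\eps\bigl(x^k+O(\eps^3)\bigr),\qquad
x^k_i\triangleq x_i\lambda_{ki}/\beta_i.
\]
Note that $z(x^k)=z_k(x)$ and $y(x^k)-z(x^k)=\lambda_k(x)$.

By \eqref{eq:DP}, $\min\{h,\kappa\}\le V\le h$. On bounded sets,
$\eps h=\min\{y,z\}+O(\eps)$ and $\eps\kappa=z+O(\eps)$. Therefore
$\eps V=\min\{y,z\}+O(\eps)$ on bounded sets, and homogeneity gives
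\[
V(D(x,k))=\min\{y(x^k),z(x^k)\}+O(\eps)=z_k(x)-\lambda_k^-(x)+O(\eps).
\]
The vector $D(x,*_i)$ is a bounded multiple of $e_i$. In the rescaled
coordinates $h(e_0)\le\eps$, and $h(e_i)=0$ for $i\ge1$ because $h_1$ or $h_K$
vanishes there. So these observations contribute $O(\eps)$, and
\[
\T V=\sum_k(z_k-\lambda_k^-)+O(\eps).
\]
Subtracting this and \eqref{eq:kappa} from $h$ gives \eqref{eq:gain}. \qed

\subsection{Proof of Theorem \ref{T:exact}}\label{A:exact}

By Proposition \ref{P:upper}, only attainment remains. Since $U(M,1)=1$, the
case $K=1$ follows from \eqref{eq:corners}. Let $K\ge2$.

\emph{Step 1: the points to be separated.}
For $x\in\R^{M+1}$, let $q_x$ be the polynomial of degree at most $M$ with
$q_x(i)=x_i$ for $0\le i\le M$. For $1\le r\le K-1$, put
\[
\beta^r(x)\triangleq q_x(-r)=\sum_{i=0}^Mx_i\prod_{k\ne i}\frac{k+r}{k-i}.
\]
The $i$th coefficient has sign $(-1)^i$. Hence $\beta^r\in\Lambda_I$, where $I$
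is the set of odd indices. Let $z$ be as in Lemma \ref{L:synthesis} for
$\beta=\beta^1$. Define nested polytopes by
\[
P_0=S^M,\qquad P_r=P_{r-1}\cap\{\beta^r\ge0\}.
\]
Let $W_r$ be the set of $x\in P_r$ such that $q_x$ has $M$ distinct roots in
$\{-r,\ldots,M\}$, one of which is $-r$. Dividing $q_x(s)$ by $s+r$ and using
(P2), we get $|W_r|=\varphi(M-1,r+1)$. The sets $W_r$ are disjoint, since $-r$
is the smallest root. Let $W$ be their union. Pascal's rule gives
$\varphi(M-1,k)=\varphi(M+1,k)-\varphi(M+1,k-1)$ for $k\ge2$, and
$\varphi(M+1,1)=M+2$. Therefore
\[
|W|=\varphi(M+1,K)-M-2=U(M,K)-1.
\]

If $v\in W_r$, then $\beta^r(v)=0$, and so $z(v)>0$. Choose relatively open
balls $B_v\subset S^M$ centered at the points $v\in W$, with disjoint closures
on which $z>0$. Let $\Sigma$ be the union of their relative boundaries. We shall
make the gain positive on $W$ and negative on $\Sigma$.

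\emph{Step 2: cutting off one point.}
Let $v\in W_r$, and let $Z$ be the set of roots of $q_v$. For $\delta>0$, the
form
\[
\ell(x)=\beta^r(x)+\delta\sum_{s\in Z\setminus\{-r\}}q_x(s)
\]
is nonnegative on $P_r$. It vanishes there only at $v$, since $M$ roots
determine $q_x$ up to a factor. Fix $\delta$ so small that $\ell\in\Lambda_I$.
For small $\delta'>0$, the form $\lambda_v=\ell-\delta'\sum_ix_i$ still belongs
to $\Lambda_I$, and
\begin{equation}\label{eq:cap}
\lambda_v^-(v)>0,\qquad \lambda_v^-=0\quad\text{on }P_r\setminus B_v
\supseteq P_r\cap\Sigma.
\end{equation}

\emph{Step 3: choosing slopes and weights.}
By downward induction on $s=K-1,\ldots,1$, we choose positive numbers $\rho_r$
and $w_v$ so that
\[
u_s\triangleq\min\{0,\rho_{s+1}\beta^{s+1},\ldots,\rho_{K-1}\beta^{K-1}\}
+\sum_{v\in W\cap P_s}w_v\lambda_v^--z
\]
is negative on $P_s\cap\Sigma$ and positive on $P_s\cap W$. For $s=K-1$, we have
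$u_s=-z$ on $P_s\cap\Sigma$ by \eqref{eq:cap}, and it suffices to take the
weights large.

Suppose that $u_s$ has been constructed, and let $u_{s,\rho}$ be obtained by
inserting $\rho\beta^s$ into the minimum. On $\{\beta^s\ge0\}$ it equals $u_s$.
On $\{\beta^s<0\}$ it decreases to $-\infty$ as $\rho\uparrow\infty$. The
compact sets
\[
P_{s-1}\cap\Sigma\cap\{u_{s,\rho}\ge0\}
\]
are thus nested and have empty intersection, so one of them is empty. Fix such a
value $\rho=\rho_s$. If $s\ge2$, add $w_v\lambda_v^-$ for each
$v\in W\cap(P_{s-1}\setminus P_s)$, with $w_v$ so large that the result is
positive at $v$. Each such $v$ belongs to some $W_r$ with $r\le s-1$. By
\eqref{eq:cap}, the new terms vanish on $P_{s-1}\cap\Sigma$. They are
nonnegative, so positivity on $P_s\cap W$ is preserved. This defines $u_{s-1}$.

For $s=1$, the same argument gives $\rho_1$ with $u_{1,\rho_1}<0$ on all of
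$\Sigma$. Since $W\subset P_1$, we conclude that for every $\rho\ge\rho_1$,
\begin{equation}\label{eq:signs}
u_{1,\rho}\le u_{1,\rho_1}<0\ \text{ on }\Sigma,\qquad
u_{1,\rho}=u_1>0\ \text{ on }W.
\end{equation}

\emph{Step 4: conclusion.}
Apply Lemma \ref{L:synthesis} with $\beta=\beta^1$, $\eta=1$,
$g_j=\rho_j\beta^j$ for $2\le j<K$, and the forms $w_v\lambda_v$. Then
$G=u_{1,1/\eps}+O(\eps)$. By \eqref{eq:signs}, for small $\eps$ we have $G<0$ on
$\Sigma$ and $G>0$ on $W$. Hence each $B_v$ contains a component of $C$. The
corner $e_0$ lies in none of the balls because $z(e_0)=0$, and $G(e_0)>0$
because false alarms dominate. So there are at least $|W|+1=U(M,K)$ components.
These strict inequalities on compact sets persist under small perturbations of
the parameters. \qed

\subsection{Proof of Theorem \ref{T:universal}}

Add $1$ to every entry in row $1$ of $b$. This does not change its decision
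complex. Write $b_j(x)=\sum_{i=0}^nb_{ij}x_i$ and $b_*=\min_jb_j$. All
coefficients of $b_1$ are now positive, and $b_*>0$ on $|\Lc|$. We shall apply
Lemma \ref{L:synthesis} with
\[
K=M,\qquad I=\{M\},\qquad \beta=b_1-x_M,\qquad g_j=b_j-x_M\quad(2\le j\le n).
\]
Then $z=x_M$, and \eqref{eq:losses} gives $h_j(e_j)=0$ for $1\le j\le M$. So the
losses are diagnostic. The cell
\[
H_1=\{x\in S^M:x_M\le b_*(x)\}
\]
does not depend on $\eps$, and the minimum in \eqref{eq:gain} vanishes exactly
on $H_1$.

The map $x'\mapsto(x',b_*(x'))$, followed by normalization, carries $\Lc$
isomorphically onto a complex $\widehat\Lc$ of faces of $H_1$. On these faces
$x_M>0$. A face $F\in\Lc$ is defined by equations $x_i=0$ for $i\in I_F$ and
$b_j=b_*$ for $j\in J_F\ne\varnothing$. The form
\[
\ell_F\triangleq\sum_{i\in I_F}x_i+\sum_{j\in J_F}(b_j-x_M)
\]
is nonnegative on $H_1$ and vanishes there exactly on the image of $F$. Its
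coefficient of $x_M$ is negative. For $i\le n$, its coefficient of $x_i$ can
vanish only if $i\ge2$, $J_F=\{i\}$, and $i\notin I_F$. But then $e_i\in F$,
which is excluded. Hence $\ell_F\in\Lambda_I$.

In each face of $H_1$ that is neither in $\widehat\Lc$ nor contained in
$\{x_M=0\}$, choose a relative interior point. At these points $x_M>0$, and all
the $\ell_F$ are positive because $\widehat\Lc$ is a subcomplex. Thus, for small
$\eta>0$, the function
\[
\Psi\triangleq\sum_{F\in\Lc}(\ell_F-2\eta x_M)^--\eta x_M
\]
is negative at all the chosen points. On $|\widehat\Lc|$ it is at least
$\eta x_M>0$.

Next we control the vertices of $\Dc$ outside $H_1$, which depend on $\eps$. Let
$v$ be one of them, and let $t<0$ be the value at $v$ of the minimum in
\eqref{eq:gain}. The pair $(v,t)$ solves a nonsingular square system consisting
of $\sum_ix_i=1$ and some of the equations
\[
x_i=0,\qquad g_j(x)=t,\qquad\beta(x)=\eps t.
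\]
There are finitely many such systems, and $\eps$ appears only in the column of
the unknown $t$. By Cramer's rule, $t$ is a nonzero constant divided by a
determinant that is bounded for $\eps\le1$. Therefore $t\le-t_0$ for some
$t_0>0$ independent of $v$ and of $\eps\le1$.

Choose $\delta>0$ with $\delta\Psi\le t_0/2$ on $S^M$. Apply Lemma
\ref{L:synthesis} with the forms $\delta(\ell_F-2\eta x_M)$ and with
$\delta\eta$ in place of $\eta$. For small $\eps$, the gain is positive on
$|\widehat\Lc|$, negative at the chosen points, and negative at every vertex
outside $H_1$. This decides membership in $\Cc$ for every face except those in
$\{x_M=0\}$.

That set is itself a face of $H_1$, so the remaining faces are faces of the
simplex. By \eqref{eq:corners}, the only one of them in $\Cc$ is $\{e_0\}$. Thus
$\Cc$ consists of $\widehat\Lc$ and the isolated vertex $e_0$. \qed

\subsection{Proofs of Corollaries \ref{C:sandwich} and \ref{C:shapes}}

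Let $n=M-1$. We first construct diagnostic losses for $n$ alternatives whose
decision complex has $\varphi(n+1,n)-1$ vertices. Label the nodes
$1,\ldots,2n+1$ by the letters of the word
\[
1\,(0110)^{n/2}\quad(n\text{ even}),\qquad
110\,(0110)^{(n-1)/2}\quad(n\text{ odd}).
\]
Let $\omega$ be the monic polynomial whose roots are the $n+1$ nodes labeled
$1$. It is a product of factors $(s-k)(s-k-1)$ and possibly $s-1$. So it is
positive at the other nodes, which we call $r_1,\ldots,r_n$.

Each $r_j$ is adjacent to a block $11$. Slide that block by one place so that it
covers $r_j$, and call the vacated node $s_j$. The resulting polynomial
$\omega_j$ is again nonnegative at all the nodes. The nodes $s_1,\ldots,s_n$ are
distinct. Let $s_0$ be the remaining root of $\omega$.

Every polynomial of degree at most $n+1$ is uniquely of the form
$\tilde q_x-t\omega$, where $\tilde q_x$ has degree at most $n$ and
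$\tilde q_x(s_i)=x_i$. It is nonnegative at all the nodes if and only if
\[
x\ge0\quad\text{and}\quad t\le b_j(x)\triangleq\tilde q_x(r_j)/\omega(r_j),
\quad1\le j\le n.
\]
This is a cone of the form \eqref{eq:cone}. By (P2) it has $\varphi(n+1,n)$
extreme rays. For $\omega_j$, the vector $x$ is a positive multiple of $e_j$,
and $t=b_j(x)<b_k(x)$ for $k\ne j$. Hence $b_{jj}$ is the strict minimum of row
$j$. Subtract it from that row for each $j\ge1$, and add a large constant to row
$0$. These changes preserve the decision complex and give losses as in Theorem
\ref{T:universal}.

Let $\Lc$ consist of the $U(n,n)+1$ vertices other than $e_2,\ldots,e_n$.
Theorems \ref{T:universal} and \ref{T:retract} give $N(M)\ge U(n,n)+2$. The
upper bound is Proposition \ref{P:upper}, and the order of growth follows from
Stirling's formula. This proves Corollary \ref{C:sandwich}.

For Corollary \ref{C:shapes}, take $b_2(\pi)=1-\pi_2$ and $b_j(\pi)=2(1-\pi_j)$
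for $j\ne2$, on $S^n$. The inequality $b_1\le b_2$ implies $\pi_1\ge1/2$, and
hence $b_1\le b_j$ for all $j$. It holds strictly at $e_1$ and fails at every
other corner. So the cell of decision $1$ is a simplex with $n+1=M$ vertices
that avoids $e_2,\ldots,e_n$. Let $\Lc$ be a copy of $\Delta$ among its faces,
and apply the same two theorems. \qed

\subsection{Proof of Corollary \ref{C:testing}}

Apply Lemma \ref{L:retract} to the faces of $\Dc$ in $\{\pi_0=0\}$, and apply
(P1) to a cross-section of $Q\cap\{\pi_0=0\}$. This gives the upper bound
$\varphi(M,K)-1-M$.

For attainment, carry out Steps 1--3 of Section \ref{A:exact} with $M-1$ in
place of $M$, naming the coordinates $x_1,\ldots,x_M$. Add $x_0$ to each of the
forms $\beta^r$ and $\lambda_v$, apply Lemma \ref{L:synthesis}, and restrict
\eqref{eq:gain} to $x_0=0$. As in Step 4, each ball contains a component of
$C_0$. There are $U(M-1,K)-1=\varphi(M,K)-M-1$ balls. \qed

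\subsection{Proof of Theorem \ref{T:rows}}

\emph{Upper bounds.}
Relabel so that $a_{01}=\min_ja_{0j}$. Put $x_j=a_j\pi_j$ for $j\ge1$ and
$s=h_1(\pi)+x_1-t$. The cone \eqref{eq:cone} becomes
\[
\pi_0\ge0,\qquad 0\le x_j\le s+(a_{0j}-a_{01})\pi_0,\quad1\le j\le M.
\]
The case $j=1$ forces $s\ge0$. So every point of the cone is the sum of a point
of the cone with $\pi_0=0$ and one with $s=0$. These two subsets are cones over
boxes with $2^M$ and at most $2^{M-1}$ vertices, respectively. Discard the rays
corresponding to $(0,-1)$ and to $e_1,\ldots,e_M$, all of which lie in the first
subset. Lemma \ref{L:retract} then gives both bounds.

\emph{Attainment.}
We begin with the limiting parameters
\[
a_i=1,\quad a_{01}=0,\quad a_{0j}=\tfrac12\ \ (j\ge2),\quad
\nu=(1,0,\ldots,0),\quad p=\tfrac1{2M},\quad c=\tfrac1{4M}.
\]
On $E=\{1,\ldots,M\}\times\{+,-\}$, define the densities by
\[
f_i(k,\pm)=\frac{1\pm\frac12\II{k=i}}{2M}\quad(i\ge1),\qquad
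(1-p)f_0(\xi)+2pf_1(\xi)=\frac{1+\II{\xi=(1,-)}}{2M}.
\]
The function $f_0$ has total mass one, and it is positive because $M\ge2$.

Put $w_1=\pi_1+\pi_0/2$, $w_k=\pi_k$ for $k\ge2$, and
$d_k=\max_{j\ne k}w_j-w_k$. For every $k$,
\[
h=\sum_jw_j-\max_jw_j=\sum_{j\ne k}w_j-d_k^+.
\]
Apart from the common factor $1/(2M)$, the observation $(k,\pm)$ changes only
$w_k$, to which it adds $\pm\pi_k/2$. The one exception is that $(1,-)$ adds a
further $\pi_0/2$ to $w_1$. Using the identity
$(d-\delta)^++(d+\delta)^+-2d^+=(\delta-|d|)^+$ for $\delta\ge0$, we obtain
\[
2M(\kappa+\T h-h)=\sum_{k=1}^M\min\Bigl\{\frac{\pi_k}2,|d_k|\Bigr\}
+\min\Bigl\{\frac{\pi_0}2,\Bigl(d_1+\frac{\pi_1}2\Bigr)^+\Bigr\}\ge0.
\]
Thus $V^n=h$ for all $n$. Hence $V=h$, and the last display equals $-2MG$.

Let $Z$ be the zero set of $G$ in $S^M$. Its points with $\pi_0=0$ are the
$2^M-M-1$ uniform distributions on two or more alternatives. At a zero with
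$\pi_0>0$, we have $d_1+\pi_1/2\le0$, and either $\pi_1=0$ or $d_1=0$. So
$\pi_1=0$ and $w_1=\max_jw_j$. The remaining conditions say that
$\pi_k\in\{0,\pi_0/2\}$ for $k\ge2$. This gives $2^{M-1}$ points, one of which
is $e_0$.

Surround the points of $Z$ by balls with disjoint closures, so that $G<0$ on
their relative boundaries. Lower $c$ slightly. By continuity, $G$ stays negative
on the boundaries, while $G\ge h-\kappa-\T h>0$ on $Z\setminus\{e_0\}$. Finally,
take $a_{01}=\delta$ and $\nu_2=\cdots=\nu_M=\delta/M$, with $\delta>0$ so small
that these signs persist. By \eqref{eq:corners}, now $G(e_0)>0$ as well. The
points of $Z$ therefore lie in distinct components of $C$, and those with
$\pi_0=0$ lie in distinct components of $C_0$. \qed

\subsection{Proof of Proposition \ref{P:gauss}}

We work on the face $\pi_0=0$, which the posterior never leaves. There
\[
u(\pi)\triangleq h(\pi)-\T h(\pi)=\int\max_i\pi_if_i\,dm-\max_i\pi_i.
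\]
In homogeneous coordinates the cells of $\Dc$ are cones over cubes. The vertices
are the indicator vectors $\mathbf 1_S$ of nonempty sets $S$ of alternatives,
and the edges are the segments $\mathbf 1_S+te_i$, $0\le t\le1$, with
$i\notin S$.

Let $\Phi$ be the standard normal distribution function, and put
$L(s)=\exp(\alpha\Phi^{-1}(s)-\alpha^2/2)$. At a uniform distribution on $l$
alternatives, $u$ is the probability that the shifted coordinate is the largest
of $l$ coordinates, minus $1/l$. Calling this value $u_l$, we have
\[
u_l=\int_0^1s^{l-1}(L(s)-1)\,ds,\qquad
\delta_l\triangleq u_l-u_{l+1}=\int_0^1s^{l-1}(1-s)(L(s)-1)\,ds.
\]
At $\alpha=0$, the quantity $\delta_k$ vanishes and has derivative
\[
\int_{1/2}^1\bigl(s^{k-2}-(1-s)^{k-2}\bigr)s(1-s)\Phi^{-1}(s)\,ds>0.
\]
As $\alpha\to\infty$, it tends to $-1/(k(k+1))$. So we may fix $\alpha>0$ with
$\delta_k=0$. The function $L-1$ changes sign once, from negative to positive,
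at some $s_0\in(0,1)$. Hence
\[
\delta_l=\delta_l-s_0^{l-k}\delta_k
=\int_0^1s^{k-1}(1-s)\bigl(s^{l-k}-s_0^{l-k}\bigr)(L(s)-1)\,ds
\]
has the sign of $l-k$. Thus $u_l$ is maximal exactly at $l=k$ and $l=k+1$. Put
$c^*=u_k$, which exceeds $u_1=0$.

Let $c=c^*$. The function $u-\kappa$ is convex on each cell and nonpositive at
the vertices. It is therefore nonpositive everywhere, and its zero set is a
union of faces. In particular, $V=h$ and $G=u-\kappa$. Along an edge,
\[
u(\mathbf 1_S+te_i)=\int\max\Bigl\{\max_{j\in S}f_j,\ tf_i\Bigr\}\,dm-1.
\]
This is strictly convex in $t$, because $\max_{j\in S}f_j/f_i$ falls in every
open subinterval of $(0,\infty)$ with positive probability under $f_i$. So the
zero set of $G$ contains no edge. It consists of
$\binom Mk+\binom M{k+1}=\binom{M+1}{k+1}$ vertices.

Now lower $c$ slightly. As in the preceding proof, these vertices lie in
distinct components of $C_0$. The gain stays negative at all other vertices, so
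by Lemma \ref{L:retract} there are no further components. \qed

\end{document}
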